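# On universal dependency models: one set of independent innovations for every subset of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dependency model (DM) writes dependent inputs as a function of a subset of them and of independent innovations. The innovations normally change with the subset, so the total sensitivity indices of different subsets need not be coherent. We prove that one vector of independent uniform variables, obtained from the inputs by an invertible change of variables, can serve all subsets at once. For finitely many inputs, such a universal DM exists if and only if no input has conditional atoms given the others. We also give the necessary and sufficient condition for infinitely many inputs. All total indices then come from one orthogonal decomposition of the variance: they dominate the first-order indices, increase with the subset and are subadditive. We characterize the limits of universal DMs and prove their stability in the input law. In contrast, smooth DMs of dependent inputs always violate subadditivity for some model.

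## 1. Introduction

For independent inputs, variance-based sensitivity analysis (SA) rests on the ANOVA decomposition [1, 2]. It implies that total indices dominate first-order indices, increase with the subset and are subadditive. The last property justifies screening, since inputs with small total indices can be fixed together. Keeping these properties under dependence is a long-standing difficulty.

Generalized ANOVA decompositions [3, 4] have correlated components, and their shares of variance can be negative. Shapley effects [5, 6] sum to one but do not measure total effects. A third approach rewrites the inputs in terms of independent variables, using the Rosenblatt transform [7–9] or a causal graph [10]. It requires an ordering of the inputs. Lamboni [11] reaches every subset of a block of $d$ dependent inputs with $\binom d{\lfloor d/2\rfloor}$ orderings. The resulting dependent generalized sensitivity indices (dGSIs) have the first-order index below the total index for each subset. That paper closes by asking for indices that sum to one; see also [12].

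To see what is missing, take $f(\mathbf X)=X_1+X_2$ with standard Gaussian inputs of correlation $\rho$. Both total indices of [11] equal $(1+\rho)/2$. At $\rho=-0.98$, each input has total index $0.01$, while the pair has total index $1$. The cause is that the innovations depend on the subset. In DMs such as
$$
(X_2,X_3)\overset d=r_1(X_1,Z_2,Z_3),\qquad (X_1,X_3)\overset d=r_2(X_2,Z_1,Z_3),\qquad X_2\overset d=r_{13}(X_1,X_3,Z_2),
$$
nothing links the variables $Z_j$ of one formula to those of another. We ask whether all such relations can hold almost surely with the **same independent** $Z_1,\dots,Z_d$.

Our first contribution is a complete answer (Theorem 1). In particular, the answer is positive for every law with a density. Rokhlin's theorem [13] gives an independent complement of one $\sigma$-field, and the Rosenblatt transform treats one chain of subsets. Sudakov [14] studied complements common to two $\sigma$-fields. Here all $2^d$ $\sigma$-fields $\sigma(\mathbf X_u)$ receive complements, and these complements form a product structure. We know of no earlier result of this kind.

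Our second contribution describes the limits of universal DMs (Theorem 2), in the spirit of density theorems for deterministic couplings [15], and derives the consequences for SA (Theorems 3 and 4). The existence proof borrows the use of Baire category on a space of couplings [16], additive secret sharing [17] and the leftover hash lemma [18]. It combines them with a correction lemma that turns approximate independence into exact independence, uniformly over all input laws.

Section 2 establishes the existence of universal DMs, and Section 3 describes their range. Section 4 deals with dGSIs. Section 5 gives analytical results and Section 6 concludes.

## General notation

Inputs are indexed by $J=\{1,\dots,d\}$, or by $J=\{1,2,\dots\}$ when $d=\infty$. Each $X_j$ takes values in a Polish space, and $\mu$ is the law of $\mathbf X$. For $u\subseteq J$, put $\sim u=J\setminus u$ and $\mathbf X_u=(X_j)_{j\in u}$. Put $[n]=\{j\in J:j\le n\}$. The uniform law on $[0,1]^J$ is $\lambda$.

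We write $\mathbb V$ for the variance-covariance, $\preceq$ for the Loewner order and $\mathrm{TV}$ for total variation distance. All $\sigma$-fields are completed, and the probability space is enlarged when auxiliary variables are needed.

## 2. Universal dependency models of non-independent variables

A DM for the subset $u$ is a relation $\mathbf X=r_u(\mathbf X_u,W)$ a.s., where the *innovation* $W$ is independent of $\mathbf X_u$. Then $r_u(\mathbf x_u,W)$ follows the law of $\mathbf X$ given $\mathbf X_u=\mathbf x_u$.

**Definition 1.** A *universal DM* of $\mathbf X$ is a family $\mathbf Z=(Z_j)_{j\in J}$ of independent $\mathcal U(0,1)$ variables such that:

- (U1) $\mathbf Z_{\sim u}$ is independent of $\mathbf X_u$ for every $u\subseteq J$;
- (U2) for every $u\subseteq J$, there is a measurable $r_u$ with $\mathbf X=r_u(\mathbf X_u,\mathbf Z_{\sim u})$ a.s.;
- (U3) $\mathbf Z$ is a measurable function of $\mathbf X$.

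The map $r:=r_\emptyset$ gives $\mathbf X=r(\mathbf Z)$. It is invertible up to null sets and determines every $r_u$, so we also call $r$ a universal DM.

For a small example, let
$$
X_1=Z_1+\tfrac1{10}\sin 2\pi Z_2,\qquad X_2=Z_2+\tfrac1{10}\sin 2\pi Z_1\pmod 1 .
$$
This is a bijection of the torus satisfying (U1)–(U3). Its Jacobian is not constant, so $X_1$ and $X_2$ are dependent.

### 2.1. Existence

Consider the following assumptions.

**(A1):** for every $j$, the law of $X_j$ given $\mathbf X_{\sim j}$ is a.s. atomless.

**(A2):** for every $u\subseteq J$, $\ \bigcap_{n}\sigma(\mathbf X_u,\mathbf X_{\sim[n]})=\sigma(\mathbf X_u)$.

When $d<\infty$, (A2) is automatic. Assumption (A1) holds for every law with a density on $\mathbb R^d$, whatever its support.

**Theorem 1.** *Let $d\le\infty$. The inputs $\mathbf X$ have a universal DM if and only if (A1) and (A2) hold.*

*Proof.* See Appendix B. □

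The idea is visible for $d=2$ if each $X_j$ comes with an extra independent uniform variable $U_j$. Let $V_1$ be a uniform innovation of $X_1$ given $X_2$, and define $V_2$ symmetrically. Let $V_{12}$ be a uniform variable that determines $\mathbf X$. With one more independent uniform variable $S$, set
$$
Z_1=(V_1+U_2,\ S),\qquad Z_2=(V_2+U_1,\ V_{12}-S)\pmod 1 .
$$
Each of the pairs $(Z_1,Z_2)$, $(Z_1,(X_2,U_2))$ and $((X_1,U_1),Z_2)$ is independent and determines $\mathbf X$.

Theorem 1 allows no extra variables. The masks $U_j$ must be extracted from the fine digits of the inputs, and they are then only approximately independent. The next lemma repairs this error.

A *code* is a finite family $\mathbf A=(A_j)_{j\in I}$, $I\subseteq J$, of random variables with values in finite alphabets $\mathcal A_j$. Write $\mathcal A_v=\prod_{j\in v}\mathcal A_j$. The *defect* of the code is
$$
\Delta(\mathbf A):=\max_{v\subseteq I}\ \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\mathbf A_v\mid \mathbf X_{\sim v}),\ \mathrm{Unif}(\mathcal A_v)\big).
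$$
The code is *exact* when $\Delta(\mathbf A)=0$.

**Lemma 1.** *Fix $I$, the alphabets and $\eta>0$. There is $\delta>0$, not depending on $\mu$, such that every code with $\Delta(\mathbf A)\le\delta$ can be coupled with an exact code $\widetilde{\mathbf A}$ for the same inputs and alphabets, with $\mathbb P(\widetilde{\mathbf A}\ne\mathbf A)\le\eta$.*

*Proof.* See Appendix A. □

### 2.2. Discrete inputs and equality constraints

In [11], a discrete input is paired with an independent uniform variable. The same device removes (A1).

**Corollary 1.** *Let $d<\infty$ and let $\mu$ be arbitrary. If $U_1,\dots,U_d$ are independent uniform variables, independent of $\mathbf X$, then the inputs $(X_j,U_j)$ have a universal DM.*

Indeed, these inputs satisfy (A1). Conditioning $\mathbf X$ on $(\mathbf X_u,\mathbf U_u)$ is the same as conditioning on $\mathbf X_u$.

**Remark 1.** The variables $U_j$ cannot be omitted, even if (U3) is dropped. Let $\mathbf X$ have a positive mass function $p$ on a finite product set. The event $\mathbf X=\mathbf x$ implies the independent events $r_{\sim j}(\mathbf x_{\sim j},Z_j)=\mathbf x$ and $r_j(x_j,\mathbf Z_{\sim j})=\mathbf x$. Thus $p(\mathbf x)\le p(x_j|\mathbf x_{\sim j})\,p(\mathbf x_{\sim j}|x_j)$, that is, $p(x_j)p(\mathbf x_{\sim j})\le p(\mathbf x)$. Summing over $\mathbf x$ forces equality, so the inputs are independent.

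## 3. Range of the universal representations

Like ordinary DMs, universal DMs are not unique. Up to approximation, the only constraint on them is (U1).

**Definition 2.** A *weak DM* of $\mu$ is a measurable map $r$ such that, for $\mathbf Z\sim\lambda$, the vector $\mathbf X=r(\mathbf Z)$ has law $\mu$ and (U1) holds.

**Theorem 2.** *Let $r$ be a measurable map sending $\lambda$ to $\mu$.*

*(i) Under (A1)–(A2), $r$ is a weak DM if and only if there are universal DMs $r^{(n)}$ of $\mu$ such that*
$$
f\circ r^{(n)}\longrightarrow f\circ r\quad\text{in }L^2(\lambda)\tag{1}
$$
*for every $f\in L^2(\mu)$.*

*(ii) Let $r$ be a weak DM of $\mu$. If laws $\mu_n$ satisfy (A1)–(A2) and $\mathrm{TV}(\mu_n,\mu)\to0$, then there are universal DMs $r^{(n)}$ of $\mu_n$ such that (1) holds for every bounded measurable $f$.*

*Proof.* See Appendix C. □

For independent inputs, the marginal quantile functions form a weak DM. By (ii), suitable universal DMs therefore recover the classical ANOVA as the dependence vanishes.

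Weak DMs are easy to construct from shared sources of randomness.

**Proposition 1.** *Let $d<\infty$, and let $(N_e)$ be independent random vectors indexed by the nonempty sets $e\subseteq J$. Suppose that each $X_j$ is a function of $(N_e)_{e\ni j}$. Then there is a weak DM such that, for every $v$ and every integrable $f$,*
$$
\mathbb E[f(\mathbf X)\mid\mathbf Z_v]=\mathbb E[f(\mathbf X)\mid N_e,\ e\subseteq v].\tag{2}
$$

*Proof.* We may take each $N_e$ uniform on $[0,1]$. Split the digits of $Z_j$ into independent uniform variables $Z_{j,e}$, $e\ni j$, and set $N_e=\sum_{j\in e}Z_{j,e}\bmod 1$. Then $\mathbf Z_v$ determines $(N_e)_{e\subseteq v}$ and is independent of $(N_e)_{e\not\subseteq v}$. This gives (2). It also gives (U1), because $\mathbf X_{\sim v}$ is a function of the latter family. □

Every representation in [11] has this form: attach the $i$-th independent variable of an ordered block to the inputs in positions $i,i+1,\dots$ of that block. Hence universal DMs can approximate all the total indices supplied by any one of those representations, while also serving every other subset.

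## 4. Dependent multivariate sensitivity analysis

### 4.1. Definition of the indices

Let $f(\mathbf X)$ be a square-integrable output vector with covariance $\Sigma\neq0$. For a DM of the subset $u$ with innovation $W$, the first-order and total-effect covariances of [11] are
$$
\Sigma_u=\mathbb V\big[\mathbb E[f(\mathbf X)\mid\mathbf X_u]\big],\qquad
\Sigma_u^{tot}=\mathbb E\big[\mathbb V[f(\mathbf X)\mid W]\big].
$$
The indices are $dGSI_u=\|\Sigma_u\|/\|\Sigma\|$ and $dGSI_{T_u}=\|\Sigma_u^{tot}\|/\|\Sigma\|$. Here $\|\cdot\|$ is the trace for the first type and the Frobenius norm for the second type. For scalar outputs, they are written $dS_u$ and $dS_{T_u}$.

With a universal DM we take $W=\mathbf Z_{\sim u}$ for every $u$. Let $\sum_v g_v(\mathbf Z_v)$ be the ANOVA decomposition of the single representation $g=f\circ r$. Put $\Gamma_v=\mathbb V[g_v(\mathbf Z_v)]$ for finite nonempty $v$.

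### 4.2. Properties of the indices

**Theorem 3.** *Assume (A1)–(A2) and fix a universal DM. The following hold for every model $f$ and all $u,w\subseteq J$.*

*(i) The output covariance and all total effects share one nonnegative decomposition:*
$$
\Sigma=\sum_v\Gamma_v,\qquad \Sigma_u^{tot}=\sum_{v\cap u\ne\emptyset}\Gamma_v,\qquad \Gamma_v\succeq0 .
$$

*(ii) We have $\Sigma_u\preceq\Sigma_u^{tot}\preceq\Sigma_{u\cup w}^{tot}\preceq\Sigma_u^{tot}+\Sigma_w^{tot}-\Sigma_{u\cap w}^{tot}$. For both types of indices,*
$$
dGSI_u\le dGSI_{T_u}\le\sum_{j\in u}dGSI_{T_j},\qquad \sum_{j\in J}dGSI_{T_j}\ge1 .
$$

*(iii) If the inputs in $u$ are fixed at an independent draw $\mathbf X_u'$ from their law, then*
$$
\mathbb E\big|f(\mathbf X)-f(r_u(\mathbf X'_u,\mathbf Z_{\sim u}))\big|^2=2\,\mathrm{Tr}(\Sigma_u^{tot})\le2\sum_{j\in u}\mathrm{Tr}(\Sigma_j^{tot}).
$$

*Proof.* Point (i) is the usual ANOVA identity for $g$. By (U1), $\mathbb E[f(\mathbf X)|\mathbf X_u]$ and $\mathbb E[f(\mathbf X)|\mathbf Z_{\sim u}]$ are, after centering, projections onto orthogonal subspaces. Their covariances therefore sum to at most $\Sigma$, which gives $\Sigma_u\preceq\Sigma_u^{tot}$. The other matrix inequalities follow termwise from (i). Both norms are subadditive and increasing on positive semi-definite matrices, which completes (ii). Given $\mathbf Z_{\sim u}$, the two outputs in (iii) are independent and identically distributed, by (U1)–(U2). □

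In particular, the Shapley effects [5] of $g$, namely $\sum_{v\ni j}\mathrm{Tr}(\Gamma_v)/(|v|\,\mathrm{Tr}(\Sigma))$, sum to one and lie below the first-type total indices. Points (i)–(ii) also hold for weak DMs. Under (1), all $\Gamma_v$ and $\Sigma_u^{tot}$ converge.

**Remark 2.** The mutual independence in Definition 1 is forced by these properties. Suppose that each $u$ has its own innovation $W^{(u)}$, a function of $\mathbf X$, and that total indices are increasing and subadditive for all bounded models. A nonconstant bounded function of $Z_j:=W^{(\sim j)}$ has $dS_{T_{\sim j}}=0$. It follows that $dS_{T_u}=0$ whenever $j\notin u$, and that $dS_{T_j}=1$. Thus $\mathbf Z_{\sim u}$ is a function of $W^{(u)}$, and $Z_j$ is independent of $W^{(j)}$. The $Z_j$ are therefore independent and satisfy (U1).

### 4.3. Smooth dependency models

The failure in the introduction is shared by all smooth DMs. Let $2\le d<\infty$, and let $X_j$ take values in an open interval $E_j$, with a positive continuous density. Consider two DMs:

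- for $\{j\}$, a relation $\mathbf X_{\sim j}=a(X_j,W)$ with $W$ uniform on $(0,1)^{d-1}$;
- for $\sim j$, a DM whose innovation $\psi(X_j,\mathbf X_{\sim j})$ is uniform on $(0,1)$.

**Theorem 4.** *Suppose that $(t,w)\mapsto\psi(t,a(t,w))$ is $C^1$ on $E_j\times(0,1)^{d-1}$. If $X_j$ is not independent of $\mathbf X_{\sim j}$, then some bounded model has $dS_{T_j}+dS_{T_{\sim j}}<1$.*

*Proof.* See Appendix D. □

This covers the Gaussian and Student DMs of [11] with continuous margins, on their natural scales. It also covers the conditional-quantile DMs of every positive $C^1$ density on a closed box, for any orderings. Theorem 1 therefore cannot be proved within this smooth class.

## 5. Analytical results

### 5.1. Linear function of Gaussian inputs

**Proposition 2.** *Let $d<\infty$, $\mathbf X\sim\mathcal N(\mathbf 0,R)$ with $R$ invertible, and $f(\mathbf X)=\mathbf a^T\mathbf X$. The closure of the set of arrays $(\Gamma_v)$ given by universal DMs is*
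$$
\Big\{(\mathbf a^TR_v\mathbf a)_v:\ R_v\succeq0,\ \ R_v\text{ vanishes outside }v\times v,\ \ \sum_vR_v=R\Big\}.
$$

*Proof.* Given a universal DM, let $R_v$ be the covariance of the ANOVA component of $r(\mathbf Z)$ indexed by $v$. Since $\mathbb E[X_j|\mathbf Z_{\sim j}]=0$, the $j$-th coordinate of that component vanishes when $j\notin v$. Thus $(\Gamma_v)$ lies in the displayed set, which is compact. Conversely, write $\mathbf X=\sum_vN_v$ with independent $N_v\sim\mathcal N(\mathbf 0,R_v)$, and apply Proposition 1 and Theorem 2. □

The same covariance decompositions appear in tests of latent causal structure [19].

In the example of the introduction, the possible limits are the pairs $\Gamma_1,\Gamma_2\in[0,1]$ with $(1-\Gamma_1)(1-\Gamma_2)\ge\rho^2$. The sum of the total indices is smallest at $\Gamma_1=\Gamma_2=1-|\rho|$. Both total indices then equal $1/2$ if $\rho\le0$, and $(1+3\rho)/(2+2\rho)$ if $\rho\ge0$.

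### 5.2. Constrained inputs

Let $\mathbf X$ be uniform on the triangle $x_1,x_2\ge0$, $x_1+x_2\le1$, and let $f(\mathbf X)=X_1+X_2$. Then $\Sigma=1/18$ and $dS_1=dS_2=1/4$. The DM $X_2=W(1-X_1)$ of [11] and its mirror image give total indices $1/3$ and $1/3$, so subadditivity fails.

The beta-gamma relations give
$$
X_1=N_{12}N_1,\qquad X_2=(1-N_{12})N_2,
$$
with independent $N_{12}\sim\mathrm{Beta}(\frac32,\frac32)$ and $N_1,N_2\sim\mathrm{Beta}(1,\frac12)$. By (2), $(\Gamma_1,\Gamma_2,\Gamma_{12})/\Sigma=(\frac25,\frac25,\frac15)$. Both total indices equal $3/5$, and these values are limits of those of universal DMs.

### 5.3. Infinitely many inputs

Let $\mathbf X$ be a centered Gaussian sequence whose covariance operator on $\ell^2$ is bounded with bounded inverse, such as a stationary AR(1) sequence. The $X_j$ form a Riesz basis of their closed span, so (A1) holds.

The closed spans $H_u$ of $\mathbf X_u$ satisfy $\bigcap_nH_{u\cup\sim[n]}=H_u$, so the orthogonal projections converge. For each finite linear combination $Y$ of the inputs, $\mathbb E[e^{iY}|\mathbf X_u,\mathbf X_{\sim[n]}]$ therefore converges to $\mathbb E[e^{iY}|\mathbf X_u]$. These exponentials span a dense subspace of $L^2(\mu)$, which gives (A2). One sequence of innovations thus serves uncountably many subsets.

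## 6. Conclusion

Under necessary and sufficient conditions, one change of variables supplies the DMs of all subsets of inputs. The total dGSIs are then the ordinary total indices of one function of independent variables, and screening is again justified.

The count in [11] concerns triangular representations, in which conditioning on $\mathbf X_u$ amounts to freezing arguments of $g$. Here this conditioning uses the maps $r_u$, so the two results do not conflict.

Our existence proof gives neither an efficient algorithm nor a preferred universal DM. Theorem 2 describes the available choices, and Proposition 1 gives limits whose indices can be computed by standard Monte Carlo methods.

## Appendix A. Proof of Lemma 1

We may assume $|\mathcal A_I|=s+1\ge2$. For each $j$, choose an orthonormal basis of the real functions on $\mathcal A_j$, under the uniform law, that contains the constant $1$. Their products form an orthonormal basis $1,\chi_1,\dots,\chi_s$. Let $v_i$ be the set of coordinates where $\chi_i$ has a nonconstant factor. Put $\mathcal F_i=\sigma(\mathbf X_{\sim v_i})$ and $b=s\max_{i}\|\chi_i\|_\infty$.

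The laws on $\mathcal A_I$ are the functions $p_c=(1+\sum_ic_i\chi_i)/|\mathcal A_I|$, where $c$ ranges over a compact convex set $C$ and $c_i$ is the mean of $\chi_i$. For $c,c'\in C$,
$$
[-1/b,1/b]^s\subseteq C,\qquad |c|_1\le b,\qquad \mathrm{TV}(p_c,p_{c'})\le\tfrac12|c-c'|_1 .
$$

Write the law of $\mathbf A$ given $\mathbf X$ as $p_k$, where $k=k(\mathbf X)$. The $\chi_i$ with $v_i\subseteq v$ span the centered functions on $\mathcal A_v$, and $\sigma(\mathbf X_{\sim v})\subseteq\mathcal F_i$ for these $i$. Hence the code is exact if and only if $\mathbb E[k_i|\mathcal F_i]=0$ for all $i$. In general,
$$
\sum_i\mathbb E\big|\mathbb E[k_i|\mathcal F_i]\big|\le2b\,\Delta(\mathbf A).\tag{3}
$$

Let $\mathcal C$ be the set of $C$-valued functions of $\mathbf X$. It is convex and weakly compact in $L^2$. For $c\in\mathcal C$ and $\theta\in\prod_iL^2(\mathcal F_i)$, put
$$
G(c,\theta)=\mathbb E\big[\,|c-k|_1+\theta\cdot c\,\big].
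$$
This function is convex and weakly lower semicontinuous in $c$, and continuous and affine in $\theta$. Under these conditions, the minimax theorem [20] gives $\min_c\sup_\theta G=\sup_\theta\min_cG$. The left side is the least value of $\mathbb E|c-k|_1$ subject to $\mathbb E[c_i|\mathcal F_i]=0$ for all $i$. We now bound the right side.

Fix $\theta$ and an integer $m\ge1$, and put $t=|\theta|_1$. If $\mathbb Et\ge2b^2$, the choice $c_i=-\mathrm{sign}(\theta_i)/b$ gives $G\le2b-\mathbb Et/b\le0$.

Otherwise, $\sum_{l=1}^m2^l\,\mathbb P(t>2^l)\le2\,\mathbb Et\le4b^2$. Some $\tau\in\{2,4,\dots,2^m\}$ therefore satisfies $\tau\,\mathbb P(t>\tau)\le4b^2/m$. Take $c=k\mathbf 1_{\{t\le\tau\}}$ and put $\theta_i'=\theta_i\mathbf 1_{\{|\theta_i|\le\tau\}}$. Each $\theta'_i$ is $\mathcal F_i$-measurable, and $\theta'=\theta$ on $\{t\le\tau\}$. By (3),
$$
\begin{aligned}
G(c,\theta)&=\mathbb E[\theta'\cdot k]+\mathbb E\big[(|k|_1-\theta'\cdot k)\mathbf 1_{\{t>\tau\}}\big]\\
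&\le 2b\tau\,\Delta(\mathbf A)+2b\tau\,\mathbb P(t>\tau)\ \le\ 2^{m+1}b\,\Delta(\mathbf A)+8b^3/m .
\end{aligned}
$$

Let $c$ minimize the constrained problem. Given $\mathbf X$, couple $p_k$ and $p_c$ maximally. This yields an exact code with
$$
\mathbb P(\widetilde{\mathbf A}\ne\mathbf A)\le2^mb\,\Delta(\mathbf A)+4b^3/m .
$$
Choose $m\ge8b^3/\eta$ and then $\delta=\eta/(2^{m+1}b)$. □

## Appendix B. Proof of Theorem 1

### B.1. Necessity

Given $\mathbf X_{\sim j}$, the variable $Z_j$ is uniform and is a function of $X_j$. This gives (A1).

Let $Y$ be bounded and measurable for the intersection in (A2), and let $w\subseteq\,\sim u$ be finite. The pair $(Y,\mathbf X_u)$ is a function of $\mathbf X_{\sim w}$, so it is independent of $\mathbf Z_w$. As $w$ is arbitrary, it is independent of $\mathbf Z_{\sim u}$. By (U2),
$$
Y=\mathbb E[Y|\mathbf X_u,\mathbf Z_{\sim u}]=\mathbb E[Y|\mathbf X_u],
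$$
which gives (A2).

### B.2. A space of couplings

Assume (A1)–(A2). After Borel embeddings, each $X_j$ lies in $[0,1]$. Let $\mathcal K=\mathcal K(\mu)$ be the set of laws $\pi$ of pairs $(\mathbf X,\mathbf Z)$ with margins $\mu$ and $\lambda$ such that $\mathbf Z_v$ is independent of $\mathbf X_{\sim v}$ for all finite $v$. This condition implies (U1), by considering the finite subsets of $\sim u$.

The set $\mathcal K$ contains $\mu\otimes\lambda$ and is weakly closed. It is therefore a nonempty compact metric space for the Wasserstein distance $D$ associated with the cost $\sum_j2^{-j}(|x_j-x'_j|+|z_j-z'_j|)$.

For $j\in J$ and $\varepsilon>0$, define
$$
\begin{aligned}
\mathcal O_{j,\varepsilon}&=\big\{\pi\in\mathcal K:\ \mathbb E\,\mathbb V[Z_j|\mathbf X]<\varepsilon\big\},\\
\mathcal O'_{j,\varepsilon}&=\big\{\pi\in\mathcal K:\ \text{for some finite } I,\ \ \max_{v\subseteq I}\mathbb E\,\mathbb V[X_j|\mathbf X_{I\setminus v},\mathbf Z_v]<\varepsilon\big\}.
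\end{aligned}
$$
Each expected conditional variance is the infimum of the mean squared errors of continuous predictors. It is thus upper semicontinuous in $\pi$, and these sets are open.

We prove below that they are dense. By Baire's theorem, their intersection over all $j$ and all rational $\varepsilon>0$ is then dense. Every $\pi$ in this intersection satisfies (U3). It also satisfies (U2) for every $u$: taking $v=I\setminus u$ gives $\mathbb E\,\mathbb V[X_j|\mathbf X_u,\mathbf Z_{\sim u}]<\varepsilon$ for all $j$ and $\varepsilon$. We will therefore have proved that
$$
\text{the laws of universal DMs are dense in }\mathcal K.\tag{4}
$$

### B.3. Two tools

**Lifts and truncations.** Identify $\mathcal A_j$ with $\{0,\dots,n_j-1\}$. Given a code $\mathbf A$ and fresh independent uniform variables $U_j$, put $Z_j=(A_j+U_j)/n_j$ for $j\in I$, and $Z_j=U_j$ otherwise. Let $\pi_{\mathbf A}$ be the law of $(\mathbf X,\mathbf Z)$. If $\mathbf A$ is exact, then $\pi_{\mathbf A}\in\mathcal K$. For two codes on the same alphabets, $D(\pi_{\mathbf A},\pi_{\widetilde{\mathbf A}})\le\mathbb P(\mathbf A\ne\widetilde{\mathbf A})$.

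Conversely, the *truncation at level $n$* of $\pi\in\mathcal K$ is the code $A_j=\lfloor nZ_j\rfloor$, $j\in[n]$. It is exact, and $D(\pi,\pi_{\mathbf A})\le 1/n+2^{-n}\le2/n$.

**Hashing.** Fix a finite $I$ and partition $[0,1]$ into $L$ equal intervals. Products of these intervals are called *cells*. For nonempty $w\subseteq I$, a star denotes a conditionally independent copy given $\mathbf X_{\sim w}$. For $k\in w$, the law of $X_k$ given $\mathbf X_{\sim w}$ is a mixture of atomless laws, so it is atomless. Consequently,
$$
\beta_L:=\max_{\emptyset\ne w\subseteq I}\mathbb P\big(|X_k-X_k^*|\le1/L\text{ for some }k\in w\big)\longrightarrow0\quad(L\to\infty).
$$

We will use random tables $h$ indexed by cells and drawn independently of the variables to which they are applied. Let $Q$ take values in a finite set $\mathcal Q$, and let $Q^*$ be a conditionally independent copy given $(\mathbf X_{\sim w},h)$. The Cauchy–Schwarz and Jensen inequalities give the collision bound underlying [18]:
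$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(Q|\mathbf X_{\sim w},h),\mathrm{Unif}(\mathcal Q)\big)\le\tfrac12\big(|\mathcal Q|\,\mathbb P(Q=Q^*)-1\big)^{1/2}.\tag{5}
$$

### B.4. Density of $\mathcal O_{j,\varepsilon}$

Fix $\pi\in\mathcal K$, $n\ge j$ and $\eta>0$. Let $\mathbf A$ be the truncation at level $n$, and let $I=[n]$. We may realize $\mathbf A$ as $\Phi(\mathbf X,U)$, with $U$ uniform and independent of $\mathbf X$. Let $h$ assign independent uniform values to the cells of $[0,1]^I$, and put $\mathbf A^h=\Phi(\mathbf X,h(\mathbf X_I))$. For fixed $h$, this code is a function of $\mathbf X$.

When $\mathbf X_I$ and $\mathbf X_I^*$ lie in different cells, their $h$-values are independent. Since $\mathbf A$ is exact,
$$
\mathbb P(\mathbf A_w^h=\mathbf A_w^{h*})\le1/|\mathcal A_w|+\beta_L .
$$
By (5), the mean of $\Delta(\mathbf A^h)$ over $h$ tends to $0$ as $L\to\infty$.

For continuous $\varphi$, the integral $\int\varphi\,d\pi_{\mathbf A^h}$ is a sum of independent contributions from the cells. Its mean is $\int\varphi\,d\pi_{\mathbf A}$. Its variance is at most $\|\varphi\|_\infty^2$ times the largest cell probability, which tends to $0$. Hence $D(\pi_{\mathbf A^h},\pi_{\mathbf A})\to0$ in probability.

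Fix $L$ and $h$ for which this distance is at most $\eta$ and Lemma 1 applies. Let $\widetilde{\mathbf A}$ be the corrected code. Then $\pi_{\widetilde{\mathbf A}}\in\mathcal K$ lies within $2/n+2\eta$ of $\pi$. Under this law, the predictor $A_j^h/n$ gives $\mathbb E\,\mathbb V[Z_j|\mathbf X]\le n^{-2}+\eta$. Taking $n$ large and $\eta$ small proves density.

### B.5. Density of $\mathcal O'_{j,\varepsilon}$

Again fix $\pi$, $n\ge j$ and $\eta$, and let $\mathbf A$ be the truncation at level $n$. For $k>n$, give $A_k$ a one-letter alphabet. Put $\xi=\min(\lfloor nX_j\rfloor,n-1)$. We append digits to $\mathbf A$ from which $\xi$ can be recovered for every subset.

**Step 1: choice of $I$.** For $v\subseteq I$ and $0\le c<n$, put
$$
F_v(c)=\mathbb P(\xi\le c\mid\mathbf X_{\sim v},\mathbf A_v),\qquad F'_v(c)=\mathbb P(\xi\le c\mid\mathbf X_{I\setminus v},\mathbf A_v).
$$
We claim that some finite $I\supseteq[n]$ satisfies
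$$
\mathbb E|F_v(c)-F_v'(c)|\le\eta/n\qquad\text{for all }v\subseteq I\text{ and all }c.\tag{6}
$$
If $d<\infty$, take $I=J$. Otherwise, for a bounded function $Y$ of $\mathbf X$, consider
$$
\gamma_\ell(u)=\big\|\mathbb E[Y|\mathbf X_{u\cup\sim[\ell]}]\big\|_2^2-\big\|\mathbb E[Y|\mathbf X_{u\cap[\ell]}]\big\|_2^2 .
$$
This is the squared distance between the two conditional expectations. It depends only on $u\cap[\ell]$, so it is continuous on the compact space $\{0,1\}^J$. It decreases to $0$ with $\ell$, by (A2) and martingale convergence. By Dini's theorem, the convergence is uniform in $u$.

Apply this with $u=\,\sim v$ to the finitely many functions $Y=\mathbb P(\xi\le c,\ \mathbf A_w=a\mid\mathbf X)$, $w\subseteq[n]$. Since $\mathbf A_v$ is uniform and independent of $\mathbf X_{\sim v}$, the left side of (6) equals
$$
\sum_a\mathbb E\big|\mathbb E[Y|\mathbf X_{\sim v}]-\mathbb E[Y|\mathbf X_{I\setminus v}]\big|,\qquad\text{with } w=v\cap[n].
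$$
Thus $I=[\ell]$ satisfies (6) for large $\ell$.

**Step 2: one innovation per subset.** For nonempty $v\subseteq I$, take a fresh uniform variable $U_v$ and form the distributional transform [21]
$$
V_v=F_v(\xi-1)+U_v\{F_v(\xi)-F_v(\xi-1)\},\qquad F_v(-1)=0 .
$$
It is uniform and independent of $(\mathbf X_{\sim v},\mathbf A_v)$, and $\xi=\min\{c:F_v(c)\ge V_v\}$ a.s. Fix an integer $q\ge n/\eta$ and put
$$
\overline V_v=\lfloor qV_v\rfloor,\qquad \widehat\xi_v=\min\{c:F'_v(c)\ge\overline V_v/q\}.
$$
If $\widehat\xi_v\ne\xi$, then $|V_v-F_v(c)|\le|F_v(c)-F'_v(c)|+1/q$ for some $c$. Since $V_v$ is independent of $(F_v,F'_v)$, (6) gives
$$
\mathbb P(\widehat\xi_v\ne\xi)\le4\eta .\tag{7}
$$

**Step 3: masks and shares.** For each nonempty $v\subseteq I$, let $h_v$ assign uniform elements of $\mathbb Z_q$ to the cells of $[0,1]^{I\setminus v}$. There is a single cell when $v=I$. All entries of $h=(h_v)$ are independent. Put
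$$
M_v=\overline V_v+h_v(\mathbf X_{I\setminus v})\pmod q .
$$
Given all preceding variables, draw $(S_{k,v})_{k\in v}$ uniformly among the vectors of $\mathbb Z_q^v$ with sum $M_v$, independently over $v$. Define the code
$$
B_k=\big(A_k,\ (S_{k,v})_{v\ni k}\big),\qquad k\in I .
$$
Its alphabets do not depend on $L$. Number their letters with $A_k$ as the leading digit.

For every fixed $h$, we then have $D(\pi,\pi_{\mathbf B})\le2/n$. Moreover, $(\mathbf X_{I\setminus v},\mathbf B_v)$ determines $\mathbf A_v$ and $M_v$, hence $\overline V_v$ and $\widehat\xi_v$.

**Step 4: the defect is small.** Fix a nonempty $w\subseteq I$ and put $Q_w=(\mathbf A_w,(M_v)_{\emptyset\ne v\subseteq w})$, with alphabet $\mathcal Q_w$. If $v\not\subseteq w$, the shares of $M_v$ contained in $\mathbf B_w$ are uniform whatever the value of $M_v$. If $v\subseteq w$, they are uniform given their sum. So $\mathbf B_w$ is obtained from $Q_w$ by a fixed Markov kernel that sends the uniform law to the uniform law. It is therefore enough to bound the left side of (5) for $Q_w$.

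Condition on $(\mathbf X,\mathbf A,(V_v))$ and its starred copy. Suppose that $X_k$ and $X_k^*$ lie in different intervals for every $k\in w$; this fails with probability at most $\beta_L$.

- For $\emptyset\ne v\subsetneq w$, the set $I\setminus v$ meets $w$, so $h_v$ is evaluated at two different cells. The $2^{|w|}-2$ differences $M_v-M_v^*$ are therefore independent and uniform.
- For $v=w$, the two masks coincide. Thus $M_w=M_w^*$ if and only if $\overline V_w=\overline V_w^*$.

Given $\mathbf X_{\sim w}$, the pair $(\mathbf A_w,\overline V_w)$ is uniform. Hence
$$
\mathbb P(Q_w=Q_w^*)\le\frac{q^{-(2^{|w|}-2)}}{q\,|\mathcal A_w|}+\beta_L=\frac1{|\mathcal Q_w|}+\beta_L .
$$
By (5), the mean of $\Delta(\mathbf B)$ over $h$ tends to $0$ as $L\to\infty$.

**Step 5: correction.** Since the alphabets are fixed, we can choose $L$ and $h$ so that Lemma 1 applies to $\mathbf B$. Let $\widetilde{\mathbf B}$ be the corrected code. Then $\pi_{\widetilde{\mathbf B}}\in\mathcal K$ lies within $2/n+\eta$ of $\pi$.

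Under this law, $\mathbf Z_v$ determines $\widetilde{\mathbf B}_v$. Apply the decoding rule of Step 3 to $(\mathbf X_{I\setminus v},\widetilde{\mathbf B}_v)$. By (7), it returns $\xi$ with probability at least $1-5\eta$. Hence
$$
\mathbb E\,\mathbb V[X_j|\mathbf X_{I\setminus v},\mathbf Z_v]\le n^{-2}+5\eta
$$
for every nonempty $v\subseteq I$. For $v=\emptyset$, the left side is zero because $j\in I$. Taking $n$ large and $\eta$ small proves density. This establishes (4) and the theorem. □

## Appendix C. Proof of Theorem 2

We keep the setting of Appendix B. If (1) holds for all $f\in L^2(\mu)$, the factorization of $\mathbb E[a(\mathbf X_u)b(\mathbf Z_{\sim u})]$ for bounded $a,b$ passes to the limit. So $r$ is a weak DM.

Conversely, let $r$ be a weak DM and let $\pi$ be the law of $(r(\mathbf Z),\mathbf Z)$. We first find universal DMs $r^{(n)}$ whose joint laws $\pi_n$ converge to $\pi$. In case (i), this is (4).

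In case (ii), let $\mathbf A$ be the truncation of $\pi$ at level $m$. Draw $\mathbf A^{(n)}$ from the same conditional law given $\mathbf X$, but with $\mathbf X\sim\mu_n$. The two joint laws are at distance $\mathrm{TV}(\mu_n,\mu)$. Each term of the defect is the total variation distance between $\mathrm{Law}(\mathbf X_{\sim v},\mathbf A_v)$ and $\mathrm{Law}(\mathbf X_{\sim v})\otimes\mathrm{Unif}(\mathcal A_v)$. Therefore $\Delta(\mathbf A^{(n)})\le2\,\mathrm{TV}(\mu_n,\mu)$.

Lemma 1 is uniform in the input law, so $\limsup_nD(\pi,\mathcal K(\mu_n))\le2/m$. Letting $m\to\infty$ and applying (4) to each $\mu_n$ gives the required $\pi_n$.

In both cases,
$$
\int a(\mathbf x)b(\mathbf z)\,d\pi_n\longrightarrow\int a(\mathbf x)b(\mathbf z)\,d\pi
$$
for continuous $a$ and $b$. By approximation in $L^2(\mu)$ and $L^2(\lambda)$, this extends to square-integrable functions in case (i), where the margins are fixed. It extends to bounded functions in case (ii), where the margins converge in total variation.

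Take $a=f$ and $b=f\circ r$. Then $\langle f\circ r^{(n)},f\circ r\rangle\to\|f\circ r\|_2^2$. Since also $\|f\circ r^{(n)}\|_2\to\|f\circ r\|_2$, we obtain (1). □

## Appendix D. Proof of Theorem 4

Suppose that $dS_{T_j}+dS_{T_{\sim j}}\ge1$ for every nonconstant bounded model. A nonconstant bounded function of $\psi(\mathbf X)$ has $dS_{T_{\sim j}}=0$, hence $dS_{T_j}=1$. Its conditional expectation given $W$ is then constant. Thus $\psi(\mathbf X)$ is independent of $W$.

Put $\phi(t,w)=\psi(t,a(t,w))$. As $X_j$ is independent of $W$, the variable $\phi(X_j,w)$ is uniform for almost every $w$, and for every $w$ by continuity. If $\partial_t\phi(t_0,w)=0$, then as $\delta\to0$,
$$
\mathbb P(|X_j-t_0|\le\delta)\le\mathbb P\big(|\phi(X_j,w)-\phi(t_0,w)|\le o(\delta)\big)=o(\delta).
$$
This contradicts the positivity of the density. Hence $\partial_t\phi$ has a constant sign on the connected domain.

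Let $F_j$ be the distribution function of $X_j$. It follows that $\phi(t,w)=F_j(t)$ everywhere, or $\phi(t,w)=1-F_j(t)$ everywhere. So $X_j$ is a function of $\psi(\mathbf X)$, which is independent of $\mathbf X_{\sim j}$. This contradicts the assumption. □
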